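# The $K$-User DM Broadcast Channel with Groupcast Messages: A Short Proof of the Salman–Varanasi Inner Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short, self-contained proof is given of the inner bound of Salman and Varanasi for the $K$-receiver discrete memoryless broadcast channel with two groupcast messages. It covers every message set expansion and every admissible coding distribution, and it applies unchanged to any number of groupcast messages. The auxiliary random variables are first replaced by independent ones, so that superposition becomes a rule for labeling independent codewords. A single application of Markov's inequality then bounds the error probability of every receiver, whether it wants one message or several. No typical sets, packing lemma or earlier coding theorem are used. As a by-product, independent auxiliary random variables suffice to exhaust the inner bound, provided their alphabets and the encoding function may be chosen freely.

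## I. Introduction

The subject of this paper is groupcasting over the $K$-receiver discrete memoryless broadcast channel (DM BC), in which each message is wanted by a prescribed group of receivers. The most general result of Salman and Varanasi [1, Theorem 1] is an inner bound for two such messages, and the other achievability results of [1] are derived from it. Our purpose is to simplify its proof.

Superposition coding is due to Cover [2] and Bergmans [3]. Körner and Marton [4] showed that it attains capacity for two receivers with nested messages. For three receivers, Nair and El Gamal [5] combined it with rate splitting and non-unique decoding, in which a receiver exploits a codebook without having to identify the codeword sent from it. Rini and Goldsmith [6] analyzed general arrangements of superposed codebooks by means of the packing lemma.

Romero and Varanasi described superposition coding by a partial order [7] and applied this description to groupcasting with unique decoding [8]. Their argument, written out in [9, Appendix I], is the closest earlier one known to us. It generates codebooks recursively, each conditionally on those above it, and decodes by joint typicality. For each set of wrong message indices, it passes to the down-set that this set generates and applies the joint typicality lemma [10]. Redundant inequalities are then discarded. The proof in [1, Appendix B] quotes the conditions of [8] for unique decoding. It adds a second stage for receivers that want only one message, in which the inequalities involving only unwanted rates are deleted.

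### A. Main Contributions

The rate region and the random code studied here are those of [1]. The simplification lies in how the code is described and analyzed.

1. *All codebooks are independent.* The dependence among the auxiliary random variables is moved into the encoding function. No codebook is generated conditionally on another.
2. *Errors are classified by the codeword labels that change.* These labels form a down-set that contains the index of each wrongly decoded message. The inequalities of the theorem therefore arise directly, with none to be discarded or deleted, and all receivers are treated alike.
3. *One identity replaces the typicality estimates.* The conditional mean of a wrong candidate's likelihood is computed exactly. Markov's inequality and the weak law of large numbers finish the proof.

The tools are classical. The first step is the functional representation lemma [10, Appendix B], reproved below in the form needed. Wang, Şaşoğlu, Bandemer and Kim [11] used it to compare the two forms of superposition coding for two receivers. The likelihood comparison follows the random coding union bound of Polyanskiy, Poor and Verdú [12], and bounds of that type are applied to superposition codes in [13]. Averaging the likelihoods of wrong codewords given the transmitted one is also central to the method of Yassaee, Aref and Gohari [14]. The link between maximum likelihood and non-unique decoding is studied in [15].

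Section II fixes the notation, and Section III states and proves the inner bound. Section IV applies it to recover the combination network capacity result [1, Theorem 4]. The other converses of [1] are not revisited. Section V concludes the paper.

## II. System Model and Preliminaries

### A. System Model

The channel $p(y_1,\dots,y_K|x)$ is memoryless and has finite alphabets. Let $\mathsf P$ be the family of non-empty subsets of $[1:K]$, and let $\mathsf E\subseteq\mathsf P$. For each $S\in\mathsf E$ there is a message $M_S$, which every receiver $j\in S$ must recover. The messages are independent, uniformly distributed bit strings.

A tuple $(R_S:S\in\mathsf E)$ is achievable if there are codes of block length $n\to\infty$ whose error probability tends to zero and in which the length of $M_S$, divided by $n$, tends to $R_S$. The capacity region is the closure of the set of achievable tuples. Logarithms are to base two.

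### B. Up-Sets and Down-Sets

Fix a message set expansion, that is, a family $\mathsf F$ with $\mathsf E\subseteq\mathsf F\subseteq\mathsf P$. A family $\mathsf A\subseteq\mathsf F$ is an *up-set* if $T\in\mathsf A$ and $T\subseteq T'\in\mathsf F$ imply $T'\in\mathsf A$. An example is
$$\mathsf W_j=\{T\in\mathsf F: j\in T\}.$$
A family $\mathsf B\subseteq \mathsf W_j$ is a *down-set of* $\mathsf W_j$ if $T\in\mathsf B$ and $T\supseteq T'\in\mathsf W_j$ imply $T'\in\mathsf B$. In that case $\mathsf W_j\setminus\mathsf B$ is an up-set. Let $\mathcal B_j$ be the collection of down-sets of $\mathsf W_j$ that contain at least one member of $\mathsf E$.

We write $U_{\mathsf A}=(U_T:T\in\mathsf A)$, and $U_{\supset T}$ for the variables indexed by the strict supersets of $T$ in $\mathsf F$.

## III. The Achievable Rate Region

**Theorem 1.** *Let $\mathsf E\subseteq\mathsf F\subseteq\mathsf P$. Let $(Q,U_{\mathsf F})$ be finite-valued with distribution*
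$$p(q)\prod_{T\in\mathsf F}p(u_T|u_{\supset T},q),\tag{1}$$
*and let $X$ be a function of $(Q,U_{\mathsf F})$. Given split rates $R_{S\to T}\ge0$ for $S\in\mathsf E$ and $S\subseteq T\in\mathsf F$, put*
$$R_S=\sum_{T}R_{S\to T},\qquad \hat R_T=\sum_{S}R_{S\to T},\qquad \hat R(\mathsf B)=\sum_{T\in\mathsf B}\hat R_T .$$
*Then $(R_S:S\in\mathsf E)$ lies in the capacity region if*
$$\hat R(\mathsf B)\le I(U_{\mathsf B};Y_j|U_{\mathsf W_j\setminus\mathsf B},Q)\qquad\text{for all } j\in[1:K],\ \mathsf B\in\mathcal B_j.\tag{2}$$

*Proof.*

**Step 1: Independent variables.** For each $T\in\mathsf F$, let $Z_T$ be a random function whose value at $(u_{\supset T},q)$ is drawn from $p(\cdot|u_{\supset T},q)$. Take all these values and $Q$ to be mutually independent. Starting from the largest sets, define
$$U_T=Z_T(U_{\supset T},Q).$$
The event $\{Q=q,\,U_{\mathsf F}=u_{\mathsf F}\}$ says that $Q=q$ and $Z_T(u_{\supset T},q)=u_T$ for all $T$, so its probability is (1). Moreover, $X=f(Q,Z_{\mathsf F})$ for some function $f$.

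If $\mathsf A$ is an up-set, then $U_{\mathsf A}$ is a function of $(Q,Z_{\mathsf A})$. Also, $X$ is a function of $(Q,U_{\mathsf A})$ and $Z_{\mathsf F\setminus\mathsf A}$, and $Z_{\mathsf F\setminus\mathsf A}$ is independent of $(Q,Z_{\mathsf A})$. Hence $H(Y_j|Q,Z_{\mathsf A})=H(Y_j|Q,U_{\mathsf A})$. Taking $\mathsf A=\mathsf W_j\setminus\mathsf B$ and $\mathsf A=\mathsf W_j$ and subtracting gives, for $\mathsf B\in\mathcal B_j$,
$$I(U_{\mathsf B};Y_j|U_{\mathsf W_j\setminus\mathsf B},Q)=I(Z_{\mathsf B};Y_j|Z_{\mathsf W_j\setminus\mathsf B},Q).\tag{3}$$

**Step 2: The code.** Fix $\delta\in(0,1)$. Let $M_S$ consist of $\lfloor n(1-\delta)R_{S\to T}\rfloor$ bits with *address* $T$, for each $T\in\mathsf F$ containing $S$. The *label* $\ell_T(m)$ of a message tuple $m$ is the string of all its bits whose address contains $T$.

Draw $Q^n$, and one codeword $Z_T^n$ for each $T\in\mathsf F$ and each value of $\ell_T$. All are independent and have i.i.d. letters distributed as in Step 1. Let $Z_T^n(m)$ be the codeword with label $\ell_T(m)$. To send $m$, transmit $f(Q_t,Z_{\mathsf F,t}(m))$ at time $t$.

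Fix a receiver $j$, and write $\mathsf W=\mathsf W_j$ and $Y=Y_j$. A *candidate* $c$ is an assignment of values to the bits whose address lies in $\mathsf W$. It determines the labels $\ell_T(c)$ for $T\in\mathsf W$, as well as every message this receiver wants. The receiver reads its messages from a candidate that maximizes
$$L(c)=\prod_{t=1}^n p\big(Y_t\,\big|\,Q_t,Z_{\mathsf W,t}(c)\big).$$

**Step 3: The error probability.** Suppose $m$ is sent, and let $c_0$ be the true candidate. Call $c$ *bad* if it is wrong about a wanted message $M_S$. The *type* of a bad candidate is
$$\mathsf B=\{T\in\mathsf W:\ell_T(c)\ne\ell_T(m)\}.$$
Shrinking $T$ only adds bits to its label, so $\mathsf B$ is a down-set of $\mathsf W$. The label $\ell_S$ includes all of $M_S$, so $S\in\mathsf B$. Thus $\mathsf B\in\mathcal B_j$. Every wrong bit of $c$ has its address in $\mathsf B$. There are therefore at most $2^{n(1-\delta)\hat R(\mathsf B)}$ bad candidates of type $\mathsf B$, and none if $\hat R(\mathsf B)=0$.

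Condition on $G=(Q^n,Z_{\mathsf F}^n(m),Y^n)$, and abbreviate $Z_{T,t}(m)$ to $Z_{T,t}$. A candidate $c$ of type $\mathsf B$ uses the transmitted codewords on $\mathsf W\setminus\mathsf B$. Its codewords on $\mathsf B$ took no part in the transmission and are independent of $G$. Since the variables of Step 1 are independent,
$$\mathbb E[L(c)|G]=\prod_{t=1}^n\sum_{z_{\mathsf B}}p(z_{\mathsf B})\,p(Y_t|Q_t,Z_{\mathsf W\setminus\mathsf B,t},z_{\mathsf B})=\prod_{t=1}^n p(Y_t|Q_t,Z_{\mathsf W\setminus\mathsf B,t}).\tag{4}$$
The likelihood $L(c_0)$ is determined by $G$ and is almost surely positive. Markov's inequality gives
$$\Pr\{L(c)\ge L(c_0)\,|\,G\}\le 2^{-\sum_t\imath_{\mathsf B,t}},\qquad \imath_{\mathsf B,t}=\log\frac{p(Y_t|Q_t,Z_{\mathsf W,t})}{p(Y_t|Q_t,Z_{\mathsf W\setminus\mathsf B,t})}.$$
An error requires $L(c)\ge L(c_0)$ for some bad $c$, so
$$\Pr\{\text{receiver } j \text{ errs}\,|\,G\}\le\sum_{\mathsf B\in\mathcal B_j:\ \hat R(\mathsf B)>0}2^{\,n(1-\delta)\hat R(\mathsf B)-\sum_t\imath_{\mathsf B,t}}.\tag{5}$$

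For each $\mathsf B$ in this sum, the variables $\imath_{\mathsf B,t}$ are i.i.d. with mean (3). By (2), this mean is strictly larger than $(1-\delta)\hat R(\mathsf B)$. The weak law of large numbers shows that the right side of (5), whose distribution does not depend on $m$, tends to zero in probability. The left side is at most one, so its expectation tends to zero, uniformly in $m$.

Summing over the $K$ receivers and fixing a codebook at least as good as the average shows that $((1-\delta)R_S:S\in\mathsf E)$ is achievable. Let $\delta\to0$. $\blacksquare$

**Remark 1** (The two-message case). For $\mathsf E=\{S_1,S_2\}$, Theorem 1 is [1, Theorem 1]. As usual with non-strict inequalities, achievability there is understood as membership in the capacity region. At a receiver that wants only $M_{S_i}$, condition (2) ranges over the down-sets containing $S_i$, exactly as in [1]. At a receiver that wants both messages, [1] also lists the down-sets containing neither $S_1$ nor $S_2$. These have $\hat R(\mathsf B)=0$, so the two regions coincide.

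**Remark 2** (Infinite auxiliary alphabets). The proof also covers standard Borel alphabets for $Q$ and $U_{\mathsf F}$. Take $Z_T$ uniform on $[0,1]$, write $U_T$ as a measurable function of $(Z_T,U_{\supset T},Q)$, and replace the sum in (4) by an integral. Each $\imath_{\mathsf B,t}$ remains integrable because $Y_j$ is finite-valued.

**Example 1.** Take $K=3$, $\mathsf E=\{1,23\}$ and $\mathsf F=\mathsf P$, as in [1, Example 1], where $23$ stands for $\{2,3\}$. Receiver 2 has $\mathsf W_2=\{2,12,23,123\}$. The possible types of its bad candidates are as follows.

- A wrong bit at address $123$ changes all four labels and gives type $\mathsf W_2$.
- Otherwise, a wrong bit at address $23$ gives type $\{2,23\}$, or type $\{2,12,23\}$ if some bit at address $12$ is also wrong.

These three types give the three inequalities listed for this receiver in [1]. A candidate that is wrong only at address $12$ is not bad and is never counted. This is all that non-unique decoding requires.

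At the end of [1, Section VII] it is asked whether choosing $\mathsf F=\mathsf P$ always removes the need for dependent auxiliary random variables. If the alphabets and the encoding function may be chosen freely, the answer is yes, and the same holds for every $\mathsf F$.

**Corollary 1.** *For fixed $\mathsf E$ and $\mathsf F$, the union of the regions of Theorem 1, over all finite alphabets, distributions (1) and encoding functions, is unchanged if $Q$ and the $U_T$ are required to be mutually independent.*

*Proof.* The variables $(Q,Z_{\mathsf F})$ of Step 1 are finite-valued and independent, so their distribution has the form (1). By (3), they give the same inequalities (2) when used with the encoding function $f$. $\blacksquare$

## IV. A Capacity Region for the Combination Network

In the combination network, $X=(V_T:T\in\mathsf P)$, where $V_T$ takes $2^{C_T}$ values, and $Y_j=(V_T:j\in T)$. Throughout this section $\mathsf F=\mathsf P$ and $C(\mathsf A)=\sum_{T\in\mathsf A}C_T$.

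The next result is [1, Theorem 4], stated with cut-set bounds only. It is also a special case of the later result [16, Theorem 2]. An explicit choice of split rates replaces the Fourier–Motzkin elimination used in those papers.

**Theorem 2.** *Let $K\ge2$, $S_1=[1:K]\setminus\{K\}$, $S_2=[1:K]\setminus\{K-1\}$ and $R=R_{S_1}+R_{S_2}$. The capacity region of the combination network for $\mathsf E=\{S_1,S_2\}$ consists of the non-negative pairs satisfying*
$$R_{S_1}\le C(\mathsf W_{K-1}),\qquad R_{S_2}\le C(\mathsf W_K),\tag{6}$$
$$R\le C(\mathsf W_{K-1}\cup\mathsf W_K),\qquad R\le C(\mathsf W_j)\quad\text{for all } j\le K-2.\tag{7}$$

*Proof.* In each inequality, the messages on the left must be recoverable from the links on the right. The converse therefore follows from Fano's inequality.

For achievability, let $Q$ be constant and let the $U_T=V_T$ be independent and uniform. Then (2) reads $\hat R(\mathsf B)\le C(\mathsf B)$. With $x^+=\max\{x,0\}$, choose
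$$R_{S_1\to S_1}=r_1=(R-C(\mathsf W_K))^+,\qquad R_{S_2\to S_2}=r_2=(R-C(\mathsf W_{K-1}))^+,$$
and give the rest of each message the address $[1:K]$. This is possible because (6) implies $r_i\le R_{S_i}$. Now let $\mathsf B\in\mathcal B_j$.

If $[1:K]\in\mathsf B$, then $\mathsf B=\mathsf W_j$. The rate $\hat R(\mathsf B)$ equals $R$, $R-r_2$ or $R-r_1$ according as $j\le K-2$, $j=K-1$ or $j=K$. In each case it is at most $C(\mathsf W_j)$.

Otherwise, $\hat R(\mathsf B)$ is the sum of those $r_i$ with $S_i\in\mathsf B$. If $S_1\in\mathsf B$, then $j\le K-1$ and $\mathsf B\supseteq\mathsf W_j\setminus\mathsf W_K$. By (7), $R\le C(\mathsf W_j\cup\mathsf W_K)$, so
$$r_1\le C(\mathsf W_j\setminus\mathsf W_K)\le C(\mathsf B).$$
Symmetrically, $S_2\in\mathsf B$ implies $r_2\le C(\mathsf B)$.

It remains to treat the case $S_1,S_2\in\mathsf B$ with $r_1,r_2>0$. Here $j\le K-2$ and $\mathsf B\supseteq\mathsf W_j\setminus(\mathsf W_{K-1}\cap\mathsf W_K)$. Adding the two inequalities in (7) gives
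$$2R-C(\mathsf W_{K-1})-C(\mathsf W_K)\le C(\mathsf W_j)-C(\mathsf W_{K-1}\cap\mathsf W_K)\le C\big(\mathsf W_j\setminus(\mathsf W_{K-1}\cap\mathsf W_K)\big).\tag{8}$$
The left side is $r_1+r_2$, and the right side is at most $C(\mathsf B)$. $\blacksquare$

**Remark 3** (A redundant bound). The statement in [1] also lists the bound on $2R$ given by the two ends of (8). Since (8) follows from (7), that bound needs no separate converse.

## V. Conclusion

Once the auxiliary random variables are made independent, the partial order in the Salman–Varanasi scheme only determines which codewords two message tuples share. Identity (4) and a count of message bits then prove the inner bound for any number of receivers and groupcast messages. Schemes that add binning, such as that of [9, Section V], are not covered, since their codewords are selected jointly by the encoder.
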